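# Collapse of the Leave-One-Out Error in an Over-Pruned Sparse Bayesian Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Bayesian classifier of Uda and Kabashima keeps a fraction $C$ of the input components and tunes $C$ by the leave-one-out error (LOOE). We ask what this error measures when $C$ is below the teacher's value $C_{\rm t}$. We treat the exact posterior and the exact LOOE, for spherical inputs and a step activation with fixed positive label noise. The thermodynamic limit is taken first, with $\alpha$ examples per dimension.

First, for every $C<C_{\rm t}$ and large $\alpha$, we prove that two posterior samples are more than an angle $\theta$ apart with probability $(\alpha\theta)^{-1/2}$ for $\alpha^{-1}\lesssim\theta\lesssim\alpha^{-1/3}$, all up to logarithmic factors. Next, we deduce that the LOOE is typically within $O(\alpha^{-1}\ln\alpha)$ of the *training* error, while the generalization error exceeds both by $\alpha^{-2/3+o(1)}$. Finally, for small $\alpha$ and outside a sparse set of sample sizes, we show that with probability close to one the LOOE prefers a certain over-pruned classifier to the Bayes-optimal one. That classifier retains at most a small fraction of the optimal advantage over guessing.

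**Keywords:** Bayes prediction, leave-one-out error, pruning, cavity method, replica symmetry breaking

## 1. Introduction

The hyper parameters of a classifier usually have to be chosen from the same $M$ examples that train it. A standard criterion is the leave-one-out error (LOOE), in which each example is classified after learning from the other $M-1$. Its mean is the mean generalization error for $M-1$ examples. It is also accurate for an individual data set, provided that removing one example rarely changes a prediction [2].

Uda and Kabashima [1] used this criterion for their sparse Bayesian classifier (SBC), a Bayesian perceptron whose prior keeps $CN$ of the $N$ input components. The generalization error is smallest when $C$ equals the teacher's value $C_{\rm t}$. They remarked that replica symmetry can break for sufficiently small $C$, and left that phase aside because no breaking is expected at the optimum.

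A search for the optimum, however, must also evaluate the other candidates, and the grid used in [1] goes down to $C=0.0025$. This raises a question. *What does the LOOE of an over-pruned SBC measure, and can it draw the search away from $C_{\rm t}$?*

Our answer is that it typically measures the training error. For any fixed $C<C_{\rm t}$ and large $\alpha=M/N$, with probability close to one, the LOOE recovers only a fraction $O(\alpha^{-1/3}\ln\alpha)$ of the gap between training and generalization errors. This happens although $N\to\infty$ and the posterior has a fixed positive temperature. The cause is a power law for the distance between posterior samples, whose exponent we determine. For small $\alpha$ and very small $C$, the same effect reverses the ranking of $C$ and $C_{\rm t}$.

In the literature, cavity formulas for the LOOE have been derived under replica symmetry [3, 4], and its accuracy in high dimensions has been proved for regularized convex estimators [5]. Kearns and Ron [6] showed, under a stability condition, that the LOOE of an error-minimizing rule is not much worse an estimate than the training error. Worst-case lower bounds for cross-validation are given in [7].

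The exponent $2/3$ is familiar from fixed dimension [8] and from replica calculations [9]. Huang [10] recently showed, in fixed dimension, that the training error of an error-minimizing linear classifier is optimistic at order $M^{-2/3}$, and that cross-validation with a fixed number of folds removes this optimism. We find that leaving out a single example typically does not. Continuous replica symmetry breaking (RSB) in the perceptron [11] and instabilities of diluted perceptrons [12] have been studied by the replica method. To our knowledge, neither the power law nor the collapse onto the training error has been proved before. Our proofs use no replica ansatz and no formula for the limiting free energy.

Section 2 defines the model. Section 3 proves the power law, and section 4 derives the collapse of the LOOE. Section 5 treats the selection of $C$, and section 6 is a summary.

## 2. Over-Pruned Sparse Bayesian Classifier

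Fix $0<\kappa<1/2$ and put $\gamma=1-2\kappa$. As in [1], teacher and student use the activation
$$f(u)=\kappa+\gamma\,\Theta(u),$$
where $\Theta(u)=1$ for $u>0$ and $0$ otherwise. Only the direction of an input matters, so spherical inputs may be replaced by standard Gaussian vectors $x\in\mathbb R^N$.

The teacher is a unit vector $w_o$ and assigns the label $y=\pm1$ with probability $f(y\,w_o\cdot x)$. We represent an example by $z=yx$. Its law $P$ has density $2f(w_o\cdot z)$ with respect to the Gaussian measure. In particular, $P$ agrees with the Gaussian measure on sets that are symmetric under $z\to-z$. We write $P_M$ for the empirical measure of the data $D=(z^1,\dots,z^M)$, $\Phi$ for the normal distribution function, and $Du=d\Phi(u)$.

Let $k=CN$, and let $W$ be the set of unit vectors with at most $k$ nonzero components. After normalization, the microcanonical prior of [1] gives the pruned weights $(c_lw_l)$ the following law $\Pi$: choose a support $S$ of size $k$ uniformly, and then a uniform unit vector in $\mathbb R^S$. Define
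$$s_w(z)=2\Theta(w\cdot z)-1,\qquad d(w,w')=P(s_w\ne s_{w'})=\frac{\text{angle}(w,w')}{\pi},$$
$$\mathcal E_M(w)=P_M(w\cdot z\le0),\qquad \mathcal E(w)=P(w\cdot z\le0)=\kappa+\gamma\,d(w,w_o).$$
These definitions also apply to unnormalized vectors. The posterior is proportional to $e^{-\beta M\mathcal E_M(w)}\Pi(dw)$, with $\beta=\ln[(1-\kappa)/\kappa]$. Brackets $\langle\cdots\rangle$ denote averages over independent posterior samples $w,w^1,w^2$, and $\mathbb E$ denotes the average over the data.

The SBC is the posterior majority vote. Put $p(z)=\langle 1\{w\cdot z\le0\}\rangle$ and count ties as errors. The generalization, training and leave-one-out errors are
$$\epsilon_g=P(p\ge\tfrac12),\qquad \epsilon_{\rm tr}=P_M(p\ge\tfrac12),\qquad \epsilon_{\rm LOO}=P_M(p\ge\kappa).\tag{1}$$
For the last formula, let $p_\mu$ be the value of $p(z^\mu)$ when example $\mu$ is left out. The Bayes formula gives
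$$p(z^\mu)=\frac{\kappa p_\mu}{\kappa p_\mu+(1-\kappa)(1-p_\mu)},$$
so $p_\mu\ge1/2$ exactly when $p(z^\mu)\ge\kappa$. These are the exact errors. We make no claim about the belief-propagation approximations to them in [1].

Let $w_*$ be the normalized restriction of $w_o$ to its $k$ components of largest modulus, and let $\eta$ be the norm of the discarded part. Then $|w\cdot w_o|\le R_*=\sqrt{1-\eta^2}$ on $W$. We put
$$\mathcal E_*=\mathcal E(w_*)=\min_W\mathcal E\le\tfrac12,\qquad \mathcal E_{\min}=\min_W\mathcal E_M.$$
The classifier is *over-pruned* if $\eta>0$. In that case $|\arccos'|\le1/\eta$ on $[-R_*,R_*]$. Hence, for $w\in W$ and a unit vector $b$ orthogonal to $w$ and $w_o$,
$$|\mathcal E(w\cos\phi+b\sin\phi)-\mathcal E(w)|\le\phi^2/\eta.\tag{2}$$

The remaining parameters are
$$\lambda=\frac kM=\frac C\alpha,\qquad L=\ln\frac{e^2NM}{k^2}=\ln\frac{e^2\alpha}{C^2},\qquad \Lambda=\lambda L.$$
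Positive constants $c,K,k_0$ depend only on $\kappa$ unless stated otherwise, and $c,K$ may change between occurrences. In sections 3 and 4 we assume $k_0\le k\le\min(N,M)$ and $\Lambda\le1$.

Theorems 1 and 2 hold for a fixed teacher. In the thermodynamic limit we use the *random teacher*, drawn from the prior with $k_{\rm t}$ components, where $k_{\rm t}/N\to C_{\rm t}\in(0,1]$. This is the teacher of [1], conditioned on its number of relevant components. For $C<C_{\rm t}$, the law of large numbers gives
$$\eta^2\to\int_{-t}^{t}u^2Du>0,\qquad\text{where } 2\Phi(-t)=C/C_{\rm t}.\tag{3}$$

## 3. Analysis of the Overlap Distribution

We study the tail of the distance between two posterior samples,
$$F(\theta)=\mathbb E\langle1\{d(w^1,w^2)>\theta\}\rangle.$$

**Theorem 1.** *Let $\eta>0$ and $\theta_*=(\Lambda\eta^2)^{1/3}$. Then*
$$F(\theta)\le K\sqrt{\Lambda/\theta}\qquad\text{for }0<\theta\le\theta_*,$$
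$$F(\theta)\ge cL^{-3}\sqrt{\Lambda/\theta}\qquad\text{for }\Lambda\le\theta\le cL^{-4}\theta_*.$$

We will estimate the truncated mean
$$\Psi(\theta)=\mathbb E\langle\min(d(w^1,w^2),\theta)\rangle.$$
A cavity identity relates it to the excess of correctly over wrongly classified examples within distance about $\theta$ of the decision boundary. Uniform convergence bounds this excess from above. The near-optimality of a posterior sample bounds it from below.

### 3.1 Uniform Deviations and Entropy

Let $\mathcal A$ consist of all Boolean combinations of at most four half-spaces $\{w\cdot z>t\}$, with $w\in W$ and $t\in\mathbb R$.

**Lemma 1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le K\Lambda$ and $\Pr(\Xi>K\Lambda)\le e^{-k}$ such that, for all $A\in\mathcal A$,*
$$|P_M(A)-P(A)|\le\sqrt{P(A)\,\Xi}+\Xi.$$
*In particular, $P_M(s_w\ne s_{w'})\le2d(w,w')+2\Xi$ for all $w,w'\in W$.*

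*Proof.* By Sauer's lemma, the number of subsets that $\mathcal A$ cuts out of $2M$ points is at most
$$\mathcal S=2^{16}\big[(eN/k)^k(2eM/k)^{k+1}\big]^4\le e^{KkL}.$$
The relative Vapnik–Chervonenkis inequalities [13, Theorem 5.1] state that each of
$$\sup_{A}\frac{P(A)-P_M(A)}{\sqrt{P(A)}},\qquad \sup_A\frac{P_M(A)-P(A)}{\sqrt{P_M(A)}}$$
exceeds $\sqrt t$ with probability at most $4\mathcal Se^{-Mt/4}$. Take $\sqrt\Xi$ to be the larger of the two suprema, with $0/0=0$. The second supremum gives $\sqrt{P_M(A)}\le\sqrt{P(A)}+\sqrt\Xi$, and the claims follow. ∎

**Lemma 2.** *(a) $\mathbb E\langle\mathcal E_M(w)-\mathcal E_{\min}\rangle\le K\Lambda$.*

*(b) Let $\mathcal B$ be a set of pairs $(w,D)$ with $\Pr((w,D)\in\mathcal B)\le e^{-b}$ for $\Pi$-almost every fixed $w$, where $b>0$. Then $\mathbb E\langle1_{\mathcal B}\rangle\le KkL/b$.*

*Proof.* Let KL be the relative entropy of the posterior with respect to $\Pi$. The points within $d$-distance $\lambda$ of a minimizer of $\mathcal E_M$ have prior mass at least $\binom Nk^{-1}(\lambda/3)^k$. By Lemma 1, they satisfy $\mathcal E_M\le\mathcal E_{\min}+2\lambda+2\Xi$. Therefore
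$$\mathrm{KL}+\beta M\langle\mathcal E_M-\mathcal E_{\min}\rangle=-\ln\int e^{-\beta M(\mathcal E_M-\mathcal E_{\min})}d\Pi\le K(kL+M\Xi).$$
Both terms on the left are nonnegative. This gives (a), and also $\mathbb E\,\mathrm{KL}\le KkL$.

Part (b) is the standard change of measure used, for example, in [14]. The quantity $\mathbb E\,\mathrm{KL}$ is the relative entropy of the joint law of $(w,D)$ with respect to $\Pi\otimes P^{\otimes M}$. Data processing thus gives $b\,\mathbb E\langle1_{\mathcal B}\rangle-\ln2\le\mathbb E\,\mathrm{KL}$. ∎

### 3.2 Cavity Identity and the Upper Bound

We now add one example, as in the cavity method [15]. Let $\langle\cdots\rangle_+$ denote the posterior for $M+1$ examples. Replacing $M$ by $M+1$ changes $\lambda$ and $L$ only by bounded factors.

**Lemma 3.** *Let $0\le h(w,z)\le1$ be a function that does not depend on the data. Put $g=s_w(z)h(w,z)$, $\bar g(w)=\int g\,dP$, and*
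$$J=\mathbb E\Big\langle\int h(w^1,z)\,1\{s_{w^1}(z)\ne s_{w^2}(z)\}\,P(dz)\Big\rangle.$$
*Then*
$$\gamma J\le\mathbb E\Big\langle\int g\,dP_{M+1}\Big\rangle_+-\mathbb E\langle\bar g\rangle\le\frac\gamma\kappa J.\tag{4}$$

*Proof.* Evaluate $g$ and $f=(1+\gamma s_w)/2$ at the new example. By exchangeability of the examples, the middle expression equals
$$\mathbb E\,\frac{\langle gf\rangle-\langle g\rangle\langle f\rangle}{\langle f\rangle}.$$
With subscripts denoting replicas, the numerator is
$$\tfrac\gamma4\langle(s_1h_1-s_2h_2)(s_1-s_2)\rangle=\gamma\langle h_11\{s_1\ne s_2\}\rangle\ge0.$$
The denominator lies in $[\kappa,1]$. ∎

For $0<\theta\le1$, take $h=1\{|w\cdot z|\le\theta\}$. In a plane containing $w^1$ and $w^2$, the two classifiers disagree on a double wedge of angle $\pi d$. Consider the part of this wedge with radius at most 1 and within angle $\min(d,\theta)$ of the boundary of $w^1$. It has probability $c\min(d,\theta)$, and $h(w^1,\cdot)=1$ there. Hence $J\ge c\Psi(\theta)$.

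If $\psi$ is the angle between $w$ and $w_o$, then $\sin\psi\ge\eta$, and
$$|\bar g(w)|=\gamma\Big|\int_{-\theta}^\theta\big(2\Phi(|u|\cot\psi)-1\big)Du\Big|\le K\theta^2/\eta.$$
The function $g(w,\cdot)$ is a difference of indicators of two sets in $\mathcal A$, each of probability at most $\theta$. Lemma 1 and eq. (4) therefore give
$$\Psi(\theta)\le K\big(\sqrt{\Lambda\theta}+\Lambda+\theta^2/\eta\big).$$
The first term dominates for $\Lambda\le\theta\le\theta_*$. For $\theta<\Lambda$ we use $\Psi(\theta)\le\theta$. Thus
$$\Psi(\theta)\le K\sqrt{\Lambda\theta}\qquad(0<\theta\le\theta_*).\tag{5}$$
Since $\theta F(\theta)\le\Psi(\theta)$, the upper bound of Theorem 1 follows.

### 3.3 A Local Hebbian Step

For the lower bound, we improve a classifier by Hebbian learning on the examples near its boundary.

**Lemma 4.** *Let $b_\mu$ be finitely many real numbers, $B=\{\mu:|b_\mu|\le1\}$ and $n=|B|$. Suppose that $n\ge m$ and $\sum_\mu\Phi(-|b_\mu|)\le K'n$. Let $\zeta^\mu\in\mathbb R^m$ and $G'_\mu\in\mathbb R$ be independent standard Gaussians. Except with probability $3e^{-c'm}$, where $c'>0$ depends only on $K'$, some unit vector $a\in\mathbb R^m$ satisfies*
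$$\#\{\mu:b_\mu+a\cdot\zeta^\mu\le0\}\le\#\{\mu:b_\mu+G'_\mu\le0\}-\sqrt{mn}/32.$$

*Proof.* Put $\xi=1_B/\sqrt n$, $H=\sum_\mu\xi_\mu\zeta^\mu$ and $a=H/|H|$. The residuals $\zeta^\mu-\xi_\mu H$ are independent of $H$. It follows that $(a\cdot\zeta^\mu)_\mu$ has the law of
$$\big(G_\mu+(|H|-\xi\cdot G)\,\xi_\mu\big)_\mu,$$
where $G$ is an independent standard Gaussian vector.

Except with probability $2e^{-cm}$, we have $|H|-\xi\cdot G\ge\sqrt m/2$. In that case the difference of the two counts is at most
$$Y=\sum_\mu\big[1\{b_\mu+G_\mu+t1_B(\mu)\le0\}-1\{b_\mu+G'_\mu\le0\}\big],\qquad t=\tfrac12\sqrt{m/n}\le\tfrac12.$$
The terms are independent and bounded. The Gaussian density exceeds $1/8$ on $[-3/2,3/2]$, so $\mathbb EY\le-\sqrt{mn}/16$. Also $\operatorname{Var}Y\le(1+2K')n$. Bernstein's inequality gives $\Pr(Y>-\sqrt{mn}/32)\le e^{-c'm}$. ∎

### 3.4 The Lower Bound

Lemma 4 improves a *fixed* vector. Its failure probability $e^{-ck}$ is too large to be transferred to a posterior sample by Lemma 2(b). We therefore apply it at many nearby points, using disjoint sets of examples.

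Let $T=\lceil K_1L\rceil$, where $K_1$ is a large constant. The constants up to eq. (6) do not depend on $K_1$. Take $2\lambda T^4\le\theta\le1$, and set
$$\rho=\theta/(2T),\qquad r=\rho/T\ge\lambda T^2.$$

Fix $w\in W$ with a support $S$ of size $k$. Inside $\mathbb R^S$, choose unit vectors $v,a_0$ and a subspace $V$ of dimension $m=k-4$, all orthogonal to one another and to $w$ and $w_o$. Make these choices measurably in $w$, without using the data. Put
$$u_t=w\cos(2t\rho)+v\sin(2t\rho),\qquad w_j=u_j+ra_0,\qquad I_j=\{s_{u_{j-1/2}}\ne s_{u_{j+1/2}}\}$$
for $j=1,\dots,T$. The sets $I_j$ are disjoint double wedges of half-angle $\rho$ around the boundaries of the $u_j$.

**Examples inside a wedge.** The number of examples in $I_j$ with $|u_j\cdot z^\mu|\le r$ has mean at least $cMr$. The sum $\sum_\mu\Phi(-|u_j\cdot z^\mu|/r)$ has mean at most $KMr$. By Chernoff's bound, these estimates hold for the quantities themselves, with new constants and for all $j$, except with probability $2Te^{-cMr}$.

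Condition on the projections of the examples onto the plane of $w$ and $v$, and suppose that these estimates hold. The components along $a_0$ and $V$ remain independent standard Gaussians, since these directions are orthogonal to $w_o$. Apply Lemma 4 to the examples in $I_j$, with $b_\mu=u_j\cdot z^\mu/r$ and $G'_\mu=a_0\cdot z^\mu$. Its hypothesis $n\ge m$ holds for large $K_1$, because $Mr\ge kT^2$.

Call $j$ *good* if there is a unit vector $a\in V$ such that $w'=u_j+ra$ makes at least $cM\sqrt{\lambda r}$ fewer errors than $w_j$ on the examples in $I_j$. These events are conditionally independent for different $j$. For fixed $w$ and $k\ge k_0$, the probability that fewer than half of the indices are good is therefore at most
$$2Te^{-ckT^2}+2^T(3e^{-cm})^{T/2}\le e^{-ckT}.$$
By Lemma 2(b), the same event has probability at most $KL/T\le1/2$ when $w$ is a posterior sample and $K_1$ is large.

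**Examples outside a wedge.** For any unit $a\in V$ and $w'=u_j+ra$, put
$$A^+=I_j^c\cap\{w'\cdot z\le0<w_j\cdot z\},\qquad A^-=I_j^c\cap\{w_j\cdot z\le0<w'\cdot z\}.$$
Both sets belong to $\mathcal A$. Exchanging $a\cdot z$ and $a_0\cdot z$ shows that $P(A^+)=P(A^-)$.

Let $\varrho$ be the length of the planar projection of $z$, and $\varphi\in[0,\pi/2]$ its angle from the boundary of $u_j$. On $A^\pm$, almost surely,
$$\varphi\ge\rho,\qquad \varrho\sin\varphi\le r\max(|a\cdot z|,|a_0\cdot z|).$$
The Gaussian probability of $\varrho\le t$ is at most $t^2/2$. Hence
$$P(A^\pm)\le K\int_\rho^{\pi/2}\frac{r^2}{\sin^2\varphi}\,d\varphi\le\frac{Kr}T.$$
Lemma 1 gives $|P_M(A^+)-P_M(A^-)|\le K(\sqrt{r\Xi/T}+\Xi)$, simultaneously for all $w$, $j$ and $a$.

**Combining the two estimates.** For good $j$, the inequality $\mathcal E_M(w')\ge\mathcal E_{\min}$ implies
$$\mathcal E_M(w_j)\ge\mathcal E_{\min}+c\sqrt{\lambda r}-K\big(\sqrt{r\Xi/T}+\Xi\big).$$
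For the other $j$ we use $\mathcal E_M(w_j)\ge\mathcal E_{\min}$. Together with Lemma 2(a), this gives
$$\mathbb E\Big\langle\frac1T\sum_j\mathcal E_M(w_j)-\mathcal E_M(w)\Big\rangle\ge c\sqrt{\lambda r}-K\sqrt{r\Lambda/T}-K\Lambda.\tag{6}$$
Now $r\Lambda/T\le\lambda r/K_1$ and $\Lambda\le\sqrt{\lambda r}/K_1$. We fix $K_1$ so large that the right side is at least half of its first term, for both $M$ and $M+1$ examples.

Apply Lemma 3 with $h=T^{-1}\sum_j1\{s_{w_j}\ne s_w\}$. Then
$$\int g\,dP_{M+1}=\frac1T\sum_j\mathcal E_{M+1}(w_j)-\mathcal E_{M+1}(w).$$
Each $w_j$ is within angle $2\theta$ of $w$. Thus $\int h\,dP\le\theta$, which gives $J\le\Psi(\theta)$. Also $|\bar g|\le4\theta^2/\eta$ by eq. (2). Equations (4) and (6) yield
$$\Psi(\theta)\ge c\sqrt{\lambda\theta}/L-K\theta^2/\eta,$$
and consequently
$$\Psi(\theta)\ge cL^{-3/2}\sqrt{\Lambda\theta}\qquad\big(KL^3\Lambda\le\theta\le cL^{-1}\theta_*\big).\tag{7}$$

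Finally, let $\Gamma=K_2L^3$ with $K_2$ large. For $\Lambda\le\theta\le cL^{-4}\theta_*$, eq. (7) applies at $\Gamma\theta$. Together with eq. (5), it gives
$$\Gamma\theta F(\theta)\ge\Psi(\Gamma\theta)-\Psi(\theta)\ge\sqrt{\Lambda\theta}.$$
This completes the proof of Theorem 1. ∎

### 3.5 Link to Replica Symmetry Breaking

Replica symmetry means that the overlap $w^1\cdot w^2$ concentrates at one value under $\mathbb E\langle\cdots\rangle$. Theorem 1 shows that, with enough data, any fixed amount of over-pruning breaks it.

**Corollary 1.** *Take the random teacher and fix $0<C<C_{\rm t}$. For all sufficiently large $\alpha$, every subsequential limit law of $w^1\cdot w^2$ as $N\to\infty$ has at least $c\ln\alpha/\ln\ln\alpha$ points in its support.*

*Proof.* For a large constant $K$, every interval $[\theta,KL^6\theta]$ inside $[\Lambda,cL^{-4}\theta_*]$ carries mass at least $cL^{-3}\sqrt{\Lambda/\theta}$ under the law of $d(w^1,w^2)$. This follows by subtracting the two bounds of Theorem 1. By eq. (3), the ratio of the endpoints of the range is $\alpha^{2/3+o(1)}$, and $L\sim\ln\alpha$. The range therefore contains the stated number of disjoint closed intervals of this form. Each keeps positive mass in the limit. ∎

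With $q=\cos\pi\theta$, the function $F$ is the Parisi function $x(q)$. In the range of Theorem 1 it equals $\alpha^{-1/2}(1-q)^{-1/4}$ up to logarithms. The exponent agrees with a formal use of the spherical spin-glass relation $x\propto\xi'''/(\xi'')^{3/2}$ [16] for the covariance $\xi(q)=\arcsin q$.

## 4. Collapse of the Leave-One-Out Error

### 4.1 Bounds at Finite Size

By Theorem 1, most of the posterior typically lies in a ball of radius $O(\Lambda)$. We now compare this radius with the amount of overfitting.

**Theorem 2.** *There is a constant $K_0=K_0(\kappa)$ with the following property. Let $0<\delta<1$ and $\eta\ge K_0\delta^{-6}\lambda L^3$. With probability at least $1-\delta-Ke^{-ck\lambda}$,*
$$0\le\epsilon_{\rm LOO}-\epsilon_{\rm tr}\le K\Lambda/\delta^2,\tag{8}$$
$$\epsilon_g\ge\mathcal E_*-K\Lambda/\delta^2,\qquad \epsilon_{\rm LOO}\le\mathcal E_*-c(\lambda^2\eta)^{1/3},\tag{9}$$
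*and $\epsilon_g-\epsilon_{\rm LOO}\ge c(\lambda^2\eta)^{1/3}$.*

*Proof.* Let $\theta=K_3\Lambda/\delta^2$, with $K_3$ large. The constant $K_0$ is chosen last, and for large $K_0$ we have $\theta\le\theta_*$.

Draw $w$ from the posterior. By Markov's inequality, Theorem 1 and Lemmas 1 and 2, the following hold together with probability at least $1-\delta$:

- the posterior mass at distance greater than $\theta$ from $w$ is at most $\kappa/2$;
- $\Xi\le K\Lambda/\delta$;
- $\mathcal E_M(w)\le\mathcal E_{\min}+K\Lambda/\delta$.

Let $t$ be $\kappa$ or $1/2$, and suppose that $1\{p(z)\ge t\}\ne1\{w\cdot z\le0\}$. Then posterior mass at least $\kappa$ disagrees with $w$ at $z$. At least $\kappa/2$ of this mass lies within distance $\theta$ of $w$. Integrating over $z$, the set of such $z$ has $P$-measure at most $2\theta/\kappa$ and $P_M$-measure at most $4(\theta+\Xi)/\kappa$. By eq. (1),
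$$|\epsilon_g-\mathcal E(w)|+|\epsilon_{\rm tr}-\mathcal E_M(w)|+|\epsilon_{\rm LOO}-\mathcal E_M(w)|\le K\Lambda/\delta^2.\tag{10}$$
Since $\kappa<1/2$, we also have $\epsilon_{\rm LOO}\ge\epsilon_{\rm tr}$. This proves eq. (8) and the first part of eq. (9).

It remains to bound $\mathcal E_{\min}$. Choose $a_0$ and $V$ for $w_*$ as in section 3.4, and let $r=c_1(\lambda\eta^2)^{1/3}$, with $c_1$ small. The ratio $r/\lambda$ is large when $K_0$ is large. Apply Lemma 4 to all examples, with $b_\mu=w_*\cdot z^\mu/r$. The same Chernoff bounds as before verify its hypotheses. Except with probability $Ke^{-ck}$,
$$\mathcal E_{\min}\le\mathcal E_M(w_*+ra_0)-c\sqrt{\lambda r}=\mathcal E_M(w_*+ra_0)-c\sqrt{c_1}\,(\lambda^2\eta)^{1/3}.$$
By eq. (2), $\mathcal E(w_*+ra_0)\le\mathcal E_*+c_1^2(\lambda^2\eta)^{1/3}$. Fix $c_1$ so that $c_1^2\le c\sqrt{c_1}/2$.

Now apply Hoeffding's inequality to the fixed vector $w_*+ra_0$. Since $M(\lambda^2\eta)^{2/3}\ge k\lambda$, we obtain
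$$\mathcal E_{\min}\le\mathcal E_*-c(\lambda^2\eta)^{1/3}$$
except with probability $Ke^{-ck\lambda}$.

The hypothesis on $\eta$ says that $(\lambda^2\eta)^{1/3}\ge K_0^{1/3}\Lambda/\delta^2$. For large $K_0$, the terms $K\Lambda/\delta^2$ can thus be absorbed. This gives
$$\mathcal E_M(w)\le\mathcal E_*-c(\lambda^2\eta)^{1/3},\tag{11}$$
and the remaining claims follow from eq. (10). ∎

### 4.2 The Exponent in the Thermodynamic Limit

For the random teacher, the exponent $2/3$ in Theorem 2 is exact.

**Corollary 2.** *Take the random teacher, and fix $0<C<C_{\rm t}$ and $0<\delta<1$. For every sufficiently large $\alpha$, and then all sufficiently large $N$, with probability at least $1-\delta$,*
$$0\le\epsilon_{\rm LOO}-\epsilon_{\rm tr}\le\frac{K\ln\alpha}{\delta^2\alpha},\qquad c\,\alpha^{-2/3}\le\epsilon_g-\epsilon_{\rm LOO}\le K\Big(\frac{\ln\alpha}\alpha\Big)^{2/3}.$$
*Here $c$ and $K$ depend only on $\kappa$, $C$ and $C_{\rm t}$.*

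*Proof.* Apply Theorem 2 with $\delta/2$ and use eq. (3). Only the last upper bound remains to be proved. Below, $o(1)$ terms are uniform over supports and tend to zero in probability as $N\to\infty$.

Let $S_*$ be the support of $w_*$. For a set $S$ of size $k$, write $|S\setminus S_*|=\nu N$. Write the restriction of $w_o$ to $S$ as $R_Sw_S$, where $R_S\ge0$ and $w_S\in\mathbb R^S$ is a unit vector. If $a_1\ge a_2\ge\cdots$ are the squared components of $w_o$, then
$$R_*^2-R_S^2\ge\sum_{i=1}^{\nu N}(a_{k+1-i}-a_{k+1})\ge c\nu^2-o(1).$$
The second inequality holds because $Na_{\lceil tN\rceil}$ converges uniformly on $[C/2,C]$ to $C_{\rm t}^{-1}[\Phi^{-1}(t/(2C_{\rm t}))]^2$, whose derivative is at most $-c$ there.

For a unit vector $w\in\mathbb R^S$, put $d=d(w,w_S)$. Then $w\cdot w_o=R_S\cos\pi d$, and $R_*\ge c$. Hence
$$\mathcal E(w)-\mathcal E_*\ge\frac\gamma\pi(R_*-R_S\cos\pi d)\ge c(\nu^2+d^2)-o(1).\tag{12}$$

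There are at most $(e/\nu)^{2\nu N}$ sets $S$ with a given $\nu$. Apply Hoeffding's inequality and a union bound to the vectors $w_S$, and use Lemma 1 to pass from $w_S$ to $w$. With probability tending to one, all $w\in W$ satisfy
$$\mathcal E(w)-\mathcal E_M(w)\le\sqrt{\nu\ln(e/\nu)/\alpha}+K\sqrt{d\Lambda}+K\Lambda+o(1).$$
Subtract half of eq. (12) and maximize over $\nu$ and $d$. The result is
$$\mathcal E(w)-\mathcal E_M(w)\le\tfrac12\big(\mathcal E(w)-\mathcal E_*\big)+K(\alpha^{-1}\ln\alpha)^{2/3}.$$
The posterior sample in the proof of Theorem 2 has $\mathcal E_M(w)\le\mathcal E_*$, by eq. (11). For this sample, the first term on the right is at most half of the left side. Equation (10) finishes the proof. ∎

Two comments are in order. First, Corollary 2 does not conflict with the unbiasedness of the LOOE, since it says nothing about the remaining data sets, which have probability $\delta$. By Theorem 1, distances of order $\alpha^{-1/3}$ occur with probability about $\alpha^{-1/3}$. Such rare events contribute to means at order $\alpha^{-2/3}$, up to logarithms.

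Second, a discrepancy of this size requires over-pruning. If $w_o\in W$, Lemma 1 gives
$$\gamma d\le\mathcal E_M(w)-\mathcal E_{\min}+2\sqrt{d\,\Xi}+2\Xi,\qquad d=d(w,w_o).$$
Thus $\mathbb E\langle d(w,w_o)\rangle\le K\Lambda$, by Lemma 2(a). Comparing the votes in eq. (1) with $w_o$, as in the proof of eq. (10), then gives $\mathbb E|\epsilon_g-\epsilon_{\rm LOO}|\le K\Lambda+M^{-1/2}$.

## 5. Application to Hyper Parameter Selection

We now turn to small $\alpha$, the regime of the microarray experiment in [1]. We compare an over-pruned student with the Bayes-optimal student, which has $k=k_{\rm t}$. The errors of the latter are written with the argument $C_{\rm t}$. Probabilities and expectations now include the random teacher.

**Theorem 3.** *Fix $\kappa$, $C_{\rm t}$ and $0<\delta<1$. There are sets $\mathcal X_N$ of at most $\sqrt N$ sample sizes such that the following holds for every sufficiently small $\alpha>0$. Let $C=\alpha^{5/3}$, and let $M/N\to\alpha$ with $M\notin\mathcal X_N$. For all large $N$, with probability at least $1-\delta$,*
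$$\epsilon_{\rm LOO}(C)<\epsilon_{\rm LOO}(C_{\rm t}),$$
*although*
$$\tfrac12-\epsilon_g(C_{\rm t})\ge c\sqrt\alpha\qquad\text{and}\qquad\tfrac12-\epsilon_g(C)\le\delta\big(\tfrac12-\epsilon_g(C_{\rm t})\big).$$

On this event, minimizing the LOOE over any grid that contains both values does not return $C_{\rm t}$.

*Proof.* We first treat the Bayes-optimal student by standard arguments. Given the data, $w_o$ is distributed as a sample from this student's posterior. Put $\bar w=\langle w\rangle$ and $Q=|\bar w|^2$.

**The size of $Q$.** Let $b$ be the unit vector along $\sum_\mu z^\mu$. By the law of large numbers, $b\cdot w_o$ converges in probability to $\sqrt{s/(1+s)}$, where $s=2\gamma^2\alpha/\pi$. Its conditional mean $b\cdot\bar w$ has the same limit. Hence $Q\ge c\alpha$ with probability tending to one.

The prior satisfies $\int e^{tv\cdot w}d\Pi\le e^{t^2/(2k_{\rm t})}$ for every unit vector $v$. The variational inequality for relative entropy therefore gives $Q\le2\,\mathrm{KL}/k_{\rm t}$. Here $\mathbb E\,\mathrm{KL}$ is the mutual information between teacher and data, which is at most $M\ln2$. Thus $\mathbb EQ\le2\alpha/C_{\rm t}$ for large $N$.

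**Concentration of the overlap.** We use the telescoping argument behind the pinning lemma [17]. For a fresh input $x$, the vote
$$\sigma_M(x)=\langle s_w(x)\rangle=\mathbb E[s_{w_o}(x)\mid D,x]$$
is a martingale in $M$, bounded by 1. Its mean square increments sum to at most 1. Let $\mathcal X_N$ consist of those $M$ for which one of the two adjacent mean square increments exceeds $2/\sqrt N$. Then $|\mathcal X_N|\le\sqrt N$.

For a new example $(x',y')$, the Bayes formula gives
$$\sigma_{M+1}(x)-\sigma_M(x)=\frac{\gamma y'\operatorname{Cov}\big(s_w(x),s_w(x')\big)}{1+\gamma y'\sigma_M(x')},$$
with the covariance taken under the posterior. For $M\notin\mathcal X_N$, this covariance tends to zero in mean square.

Let $\Sigma$ be the posterior covariance matrix of $w$. Since $\mathbb E_x[s_w(x)x]=\sqrt{2/\pi}\,w$, Bessel's inequality for the orthonormal functions $x_ix'_j$ gives $\mathbb E\operatorname{tr}\Sigma^2\to0$. Therefore
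$$\langle(w^1\cdot w^2-Q)^2\rangle=\operatorname{tr}\Sigma^2+2\bar w^{\mathsf T}\Sigma\bar w,\qquad\langle(w\cdot\bar w-Q)^2\rangle=\bar w^{\mathsf T}\Sigma\bar w$$
both tend to zero in mean. In particular, $w_o\cdot\bar w-Q\to0$ in probability.

**Errors of the optimal student.** Put $\tilde\sigma(x)=\int Du\,\operatorname{sign}(\bar w\cdot x+\sqrt{1-Q}\,u)$. Then
$$\mathbb E_x(\sigma_M-\tilde\sigma)^2=\frac2\pi\big\langle\arcsin(w^1\cdot w^2)-2\arcsin(w^1\cdot\bar w)+\arcsin Q\big\rangle,$$
which tends to zero in mean. Moreover, $|\tilde\sigma(x)|\ge2\Phi(|\bar w\cdot x|)-1$, and $Q\ge c\alpha$ with probability tending to one. It follows that $\sigma_M(x)$, $\sigma_{M-1}(x)$ and $\bar w\cdot x$ have the same nonzero sign with probability tending to one. Hence, in probability,
$$\epsilon_g(C_{\rm t})=\mathcal E(\bar w)+o(1)=\frac12-\frac\gamma\pi\arcsin\sqrt Q+o(1).$$

The Rogers–Devroye–Wagner inequality [2, Theorem 24.2] states that a classification rule $\hat y_M$ that is symmetric in its examples satisfies
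$$\mathbb E(\epsilon_{\rm LOO}-\epsilon_g)^2\le M^{-1}+6\Pr\big(\hat y_M(x)\ne\hat y_{M-1}(x)\big).$$
Ties have vanishing probability here, so their treatment is immaterial, and the right side tends to zero. By Markov's inequality for $Q$, with probability at least $1-\delta/2$ for large $N$,
$$\tfrac12-\epsilon_g(C_{\rm t})\ge c\sqrt\alpha,\qquad\tfrac12-\epsilon_{\rm LOO}(C_{\rm t})\le K\sqrt{\alpha/(C_{\rm t}\delta)}.\tag{13}$$

**Errors of the over-pruned student.** For $C=\alpha^{5/3}$, we have $\lambda\to\alpha^{2/3}$ and $L\to2+\frac73\ln(1/\alpha)$. By eq. (3), the limit of $R_*^2$ is at most $K(C/C_{\rm t})\ln(eC_{\rm t}/C)$. For small $\alpha$, therefore, $\eta$ is close to 1 and Theorem 2 applies with $\delta/4$.

Since $0\le\frac12-\mathcal E_*\le R_*$, eq. (9) gives, with probability at least $1-\delta/2$ for large $N$,
$$\tfrac12-\epsilon_{\rm LOO}(C)\ge c\,\alpha^{4/9},\qquad\tfrac12-\epsilon_g(C)\le K\delta^{-2}\alpha^{2/3}\ln(1/\alpha).\tag{14}$$
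As $4/9<1/2<2/3$, eqs. (13) and (14) prove the theorem for small $\alpha$. ∎

## 6. Summary

We have examined the exact SBC when it keeps fewer components than the teacher, for spherical inputs and a noisy step activation. For every $C<C_{\rm t}$ and large $\alpha$, the distance between posterior samples has a power-law tail with exponent $1/2$ between the scales $\alpha^{-1}$ and $\alpha^{-1/3}$, up to logarithms. The typical posterior is therefore so narrow that leaving out an example changes few decisions. The LOOE then stays close to the training error and misses a generalization gap of size $\alpha^{-2/3+o(1)}$. For small $\alpha$, outside a sparse set of sample sizes, this makes it prefer the student with $C=\alpha^{5/3}$ to the Bayes-optimal one.

We have not determined the exact logarithmic factors, the smallest $\alpha$ at which replica symmetry breaks, or the behavior of the belief-propagation estimate of the LOOE in this phase. The last question matters most in practice, because that estimate need not inherit the collapse of the exact quantity.
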